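# Learning safe policies from few expert trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that does not know its reward function can act safely by maximizing its worst-case reward over all rewards for which an expert is $\epsilon$-optimal. Huang, Wu, Precup and Cai solved this problem when the expert's feature expectations are known exactly. We determine, up to logarithmic factors, how many expert trajectories it requires. With $k$ features and values of range $B$, a polynomial time algorithm recovers the entire set of consistent rewards within a factor $1+\eta$ from $\tilde O(kB/(\epsilon\eta^2))$ trajectories. The expert and the stochastic dynamics are arbitrary. The same data yield a certified $(1+\eta)$-optimal safe policy in every new environment, whatever its size or horizon. We prove a matching lower bound, and we show that every method based on observed states or feature counts needs $\Omega(kB^2/(\epsilon^2\eta^2))$ trajectories.

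## 1 Introduction

A reinforcement learning agent that optimizes a wrong reward can do harm, especially in an environment its designer did not foresee. Huang, Wu, Precup and Cai [1] proposed a way to limit this risk. Rewards are linear in $k$ features, and an expert is known to be $\epsilon$-optimal in a training environment. The weights that agree with this fact form the *consistent reward polytope* $P_R$. In a testing environment, the agent follows the policy with the best worst-case reward over $P_R$. Given an MDP solver, this policy can be found in polynomial time.

The guarantee assumes that the expert's feature expectations $\mu_E$ are known exactly. A real agent has only trajectories, and an error in $\mu_E$ larger than $\epsilon$ can remove the true reward from $P_R$. The experiments in [1] use the classical estimate, the average of the observed feature counts [2, 3]. Its cost grows like $B^2/\epsilon^2$, where $B$ is the range of the values. This is large precisely when the expert is good or the horizon is long. We ask how many trajectories the safety guarantee really needs.

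Our first result (Theorem 1) is that $\tilde O(kB/(\epsilon\eta^2))$ trajectories suffice to compute, in polynomial time, a polytope $\hat P$ with
$$P_R\subseteq \hat P\subseteq(1+\eta)P_R .$$
The first inclusion makes the resulting policy safe. The second makes it at most a factor $1+\eta$ more pessimistic than with unlimited data. Neither inclusion refers to a testing environment, so one data set serves all of them. The expert may be randomized and history dependent, and the number of trajectories does not depend on the number of states.

The vector $\mu_E$ cannot be learned to accuracy $\epsilon$ at this rate, as an expert who flips a biased coin shows. The polytope can, because accuracy is needed only along weights for which the expert is nearly optimal. We construct an estimate $\hat\mu$ from $n$ trajectories such that, for all weights $w$ simultaneously,
$$|w\cdot(\hat\mu-\mu_E)|\le \tilde O\Big(\sqrt{kB\,L(w)/n}+kB/n\Big),$$
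where $L(w)$ is the expert's regret under $w$ (Theorem 2). The method extends to a population of experts who each supply one trajectory in their own environment (Theorem 3).

The main difficulty is computational. For each $w$ there is an accurate estimate of $w\cdot\mu_E$, but it is neither convex nor concave in $w$. A least-squares fit on an optimal experimental design would make it linear. However, the standard oracle-efficient construction of designs loses a factor $k$ in the number of trajectories. We instead build a design that is good for the noise that actually occurs, and we learn that noise while the design grows.

Finally, Theorem 4 shows that $\Omega(kB/(\epsilon\eta^2))$ trajectories are necessary, even for one known testing environment. If the expert's actions are ignored, the bound rises to $\Omega(kB^2/(\epsilon^2\eta^2))$. So no better use of feature counts can reach our rate, although the rewards depend only on states.

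### 1.1 Related Work

Abbeel and Ng [2] and Syed and Schapire [3] estimate $\mu_E$ at rate $n^{-1/2}$. Estimating the whole set of feasible rewards has been studied in tabular MDPs [4, 5], including with suboptimal experts [6]; see also [7]. The bounds in [4, 5, 6] cover unknown dynamics, which we do not. They depend on the state space and measure error additively.

Rates of order $1/n$ are known for imitation. Rajaraman et al. [8, 9] estimate the occupancy measure of a deterministic expert at this rate, with a factor equal to the number of states. They also reduce imitation to estimating the expert's value uniformly over rewards. Foster, Block and Misra [10] assume that the expert belongs to a small policy class. The results of [11, 12] concern regularized objectives. The closest bound to Theorem 2 is due to Joshi et al. [13], whose rate interpolates between $1/n$ and $n^{-1/2}$ in the same way. It bounds the learner's value from below, for finite reward classes and deterministic transitions.

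A good imitator does not determine $P_R$. In the hard instances of Section 5, one fixed policy imitates every expert within $O(\epsilon)$ without any data. To our knowledge, no earlier method learns $P_R$ at a rate faster than $n^{-1/2}$ for general experts and stochastic transitions, even without a limit on computation.

Several of our tools are borrowed.

- The estimate in Section 3 comes from the performance difference identity [14]. It is the advantage-sum estimator that Zinkevich et al. [15] use to evaluate agents.
- Extrapolation from an optimal design [16] amplifies errors by $\sqrt k$ [17]. Designs obtained from barycentric spanners [18] need only linear optimization but lose another $\sqrt k$ [19].
- Gaussian probes and linear optimization oracles were used to compute designs for independent noise in [20, 21]. Our noise has unknown correlations that depend on the design.
- We track these correlations with a dyadic decomposition like the one used for private counting [22].

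**Paper Organization:** Section 2 fixes the model, and Section 3 shows what a trajectory reveals about a single weight vector. Section 4 gives the algorithms and Section 5 the lower bounds. The remaining proofs are in the supplementary material.

## 2 Preliminary

The training environment is a finite MDP $M=(\mathcal S,\mathcal A,P_{sa},\gamma,D)$ with features $\phi:\mathcal S\to[0,1]^k$. Weights $w$ give the reward $w\cdot\phi(s)$. Policies may be randomized and history dependent. We write $\Psi(\pi)=\mathbb E[\sum_{t\ge0}\gamma^t\phi(s_t)\mid\pi]$, and $P_F$ is the polytope of all such vectors. The optimal value functions for $w$ are $V_w(s)$ and $Q_w(s,a)$, and
$$V(w)=\mathbb E_{s\sim D}V_w(s)=\max_{\mu\in P_F}w\cdot\mu .$$

The weights lie in a known polytope $W\subseteq[-1,1]^k$ that contains $\pm e_1,\dots,\pm e_k$. In [1], $W$ is the whole cube. We are given a number $B>0$ such that, for every $w\in W$ and from every starting state, every policy is within $B$ of optimal. One can always take $B=k/(1-\gamma)$. For indicator features, as in the gridworlds of [1], one can take $B=2/(1-\gamma)$.

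**MDP solver.** As in [1], a polynomial time algorithm ALG returns an optimal policy and its feature expectations for any MDP. Replacing $D$ by the point mass at $s$, or by $P_{sa}$, lets us compute $V_w(s)$ or $Q_w(s,a)$ with one call.

**Demonstrations.** The expert follows an unknown policy $\pi_E$, and $\mu_E=\Psi(\pi_E)$. Fix a failure probability $\xi\in(0,1/2]$. We observe the states and actions in the first $T$ steps of $n$ independent trajectories, where
$$\lambda=\lceil 10\ln(2kn/\xi)\rceil,\qquad T=\lceil\lambda/(1-\gamma)\rceil .$$

**Maxmin Learning.** A testing MDP $M'$ has the same $k$ features and its own map $\Psi'$. For a polytope $K$ containing $0$, the *worst-case loss* of a policy is
$$\ell_K(\pi)=\max_{w\in K}\big(-w\cdot\Psi'(\pi)\big)\ge0 .$$
A maxmin policy for $K$ is a minimizer of $\ell_K$.

**Separation Oracles.** Call a polytope *tractable* if it is defined by inequalities of polynomial bit complexity and has a polynomial time separation oracle. We assume that $W$ is tractable.

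**Lemma 1** ([23]; [1, Theorem 1 and Lemma 2]). *The polytope $P_F$ is tractable. For any tractable $K$, one can decide in polynomial time whether $K$ is empty. If it is not, one can find in polynomial time a vertex maximizing a given linear function, and a maxmin policy for $K$ in a given MDP.*

We also use the seminorm $\|z\|_K=\max_{w\in K}|w\cdot z|$. Two linear optimizations over $K$ compute it.

## 3 Consistent Reward Polytope

The expert's regret and the consistent reward polytope are
$$L(w)=V(w)-w\cdot\mu_E,\qquad P_R(\epsilon)=\{w\in W: L(w)\le\epsilon\}.$$
The function $L$ is convex and positively homogeneous, and $0\le L\le B$ on $W$. Since $0\in W$, the rescaling argument of [1] gives
$$P_R((1+\eta)\epsilon)\subseteq(1+\eta)P_R(\epsilon).\tag{1}$$

**Testing One Weight Vector.** The return of a trajectory fluctuates even when the expert is optimal, because the transitions are random. The amount that the expert gives up at each decision is better behaved. Put $b=2\lambda B$ and
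$$f_w(\tau)=\min\Big\{b,\ \sum_{t<T}\gamma^t\big(V_w(s_t)-Q_w(s_t,a_t)\big)\Big\}.$$

**Lemma 2.** *For every $w\in W$, we have $0\le f_w\le b$ and $0\le L(w)-\mathbb E f_w\le 2Be^{-\lambda}$. In particular, $\mathbb E f_w^2\le b\,L(w)$.*

So $f_w$ has small variance on $P_R(\epsilon)$. As a function of $w$, however, each term $V_w-Q_w$ is only a difference of convex functions. Thresholding the average of $f_w$ need not give a convex set, and so does not provide the separation oracle that Lemma 1 needs.

## 4 Maxmin Learning using Expert Trajectories

Throughout this section, $C$ is a sufficiently large absolute constant and
$$\Delta=CkB\lambda^5/n .$$

**Theorem 1.** *Let $\epsilon\in(0,B]$ and $\eta\in(0,1]$. Suppose that $\Delta\le\eta^2\epsilon/16$, which holds for some $n=\tilde O(kB/(\epsilon\eta^2))$. A polynomial time algorithm outputs a tractable polytope $\hat P$ such that, with probability at least $1-\xi$,*
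$$P_R(\epsilon)\subseteq\hat P\subseteq(1+\eta)P_R(\epsilon).\tag{2}$$
*On this event, for every testing MDP, the maxmin policy $\hat\pi$ for $\hat P$ satisfies*
$$\ell_{P_R(\epsilon)}(\hat\pi)\ \le\ \ell_{\hat P}(\hat\pi)\ \le\ (1+\eta)\min_\pi\ell_{P_R(\epsilon)}(\pi).$$
*Both $\hat\pi$ and the certificate $\ell_{\hat P}(\hat\pi)$ are computable in polynomial time.*

We obtain $\hat P$ as the consistent reward polytope of a surrogate expert. The surrogate does not depend on $\epsilon$ or $\eta$.

**Theorem 2.** *Algorithm 2 runs in polynomial time and outputs $\hat\mu\in P_F$ such that, with probability at least $1-\xi$,*
$$|w\cdot(\hat\mu-\mu_E)|\le\max\big\{\sqrt{\Delta L(w)},\ \Delta\big\}\qquad\text{for all }w\in W.$$

*Proof of Theorem 1:* Let
$$\hat P=\{w\in W:\ V(w)-w\cdot\hat\mu\le(1+\eta/4)\epsilon\}.$$
This polytope is tractable, since one call to ALG finds a violated inequality if there is one. Assume the event of Theorem 2.

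If $L(w)\le\epsilon$, the error at $w$ is at most $\sqrt{\Delta\epsilon}\le\eta\epsilon/4$, so $w\in\hat P$. If $w\in\hat P$ and $L(w)>\epsilon$, the error is at most $\eta L(w)/4$. Then $(1-\eta/4)L(w)\le(1+\eta/4)\epsilon$, which gives $L(w)\le(1+\eta)\epsilon$. Together with (1), this proves (2).

By (2), $\ell_{P_R(\epsilon)}\le\ell_{\hat P}\le(1+\eta)\ell_{P_R(\epsilon)}$ for every policy in every MDP. The remaining claims follow from this and Lemma 1. $\Box$

### 4.1 Estimation at One Scale

Suppose first that we already know the polytope roughly. That is, we have a tractable $K$, a level $v\le B$ and an integer $m$ with
$$P_R(v)\subseteq K\subseteq P_R(2v),\qquad C_1k\lambda^4B/v\le m\le n,\tag{3}$$
where $C_1\ge18$ is a large absolute constant. We want to estimate $\mu_E$ in the seminorm $\|\cdot\|_K$.

A *design* is a list $u_1,\dots,u_t\in K$ that spans $\mathbb R^k$. Define
$$U_t=[u_1\cdots u_t],\qquad G_t=U_tU_t^\top,\qquad A_t=G_t^{-1}U_t .$$
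Then $A_t$ is the least-squares map, and $A_tU_t^\top=I$. For $J\subseteq[t]$, let $X_J(\tau)=(f_{u_j}(\tau))_{j\in J}$ and $S_J=\mathbb E X_JX_J^\top$. By Lemma 2, the diagonal entries of $S_J$ are at most
$$\sigma^2:=2bv .$$

We will estimate all the numbers $u_j\cdot\mu_E$ from the same trajectories and apply $A_t$. The classical requirement on the design is that $u^\top G_t^{-1}u\le1$ for all $u\in K$. Checking this means maximizing a convex quadratic over a polytope, which is NP-hard in general. We check only that $A_t$ behaves well on a Gaussian vector that dominates the noise. Each failed check supplies a point that doubles $\det G_t$.

Each new point also changes the noise. Re-estimating $S_{[t]}$ every time would cost about $k^2B/v$ trajectories in total. We therefore estimate $S_J$ only for *dyadic intervals* $J=\{i2^r+1,\dots,(i+1)2^r\}$, once for each interval.

> **Algorithm 1: Estimation at one scale**
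>
> **Input:** $K$, $v$, $m$.
>
> 1. Set $t:=k$ and $u_j:=(v/B)e_j$ for $j\le k$.
> 2. For each dyadic interval $J\subseteq[t]$ not treated before, take $\lceil8\lambda|J|b/v\rceil$ unused trajectories. Let $\hat S_J$ be the average of $X_JX_J^\top$ over them.
> 3. Partition $[t]$ into dyadic intervals according to the binary expansion of $t$. Let $\Gamma_t$ be block diagonal, with block $\hat S_J+\sigma^2I$ for each part $J$.
> 4. Repeat $8\lambda$ times: draw $Z\sim\mathcal N(0,\Gamma_t)$ and find a vertex $u$ of $K$ maximizing $|u\cdot A_tZ|$. If $|u\cdot A_tZ|>\|Z\|_2$, set $u_{t+1}:=u$ and $t:=t+1$, and go to Step 2.
> 5. Let $\bar X$ be the average of $X_{[t]}$ over $m$ unused trajectories, and put $Y_j:=V(u_j)-\bar X_j$. Output $\nu:=A_tY$, with each coordinate rounded to a multiple of $B/(kn)$.

The initial points belong to $K$, because $L((v/B)e_j)\le v$.

**Lemma 3.** *Assume (3), and put $N=k\lambda$ and $\rho=\sigma\sqrt{32N}$. Steps 1–4 use at most $m$ trajectories and end with $t<N$. With probability at least $1-3\lambda Ne^{-\lambda}$, the final design satisfies*
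$$S_{[t]}+\sigma^2I\preceq2\lambda\Gamma_t\qquad\text{and}\qquad\Pr_{Z\sim\mathcal N(0,\Gamma_t)}\big[\|A_tZ\|_K>\rho\big]\le\tfrac14.\tag{4}$$

*Proof.* We first bound the size of the design. For any $u$ and $Z$,
$$|u\cdot A_tZ|\le\|A_t^\top u\|_2\|Z\|_2,\qquad \|A_t^\top u\|_2^2=u^\top G_t^{-1}u.\tag{5}$$
A point added in Step 4 therefore has $u^\top G_t^{-1}u>1$, so it at least doubles $\det G_t$. By (3), $v/B\ge1/n$, and hence $G_k\succeq n^{-2}I$. On the other hand, $\det G_t\le(\operatorname{tr}G_t/k)^k\le t^k$. Reaching $t=k\lambda$ would thus imply $2^{\lambda-1}\le k\lambda n^2$. This is false, because our choice of $\lambda$ gives $2^{\lambda-1}/\lambda\ge2^{\lambda/2}>kn^2$.

The same inequality gives $1+\log_2N\le\lambda$. So the partition in Step 3 has at most $\lambda$ parts, and the dyadic intervals inside $[N]$ have total length at most $\lambda N$. Step 2 therefore uses at most $9\lambda(b/v)\cdot\lambda N=18k\lambda^4B/v\le m$ trajectories in total.

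The trajectories used for $J$ are independent of the points $(u_j)_{j\in J}$. By the matrix Chernoff bound (Lemma 5 in the supplement), with probability at least $1-2\lambda Ne^{-\lambda}$ every treated interval satisfies
$$\tfrac12(S_J+\sigma^2I)\preceq\hat S_J+\sigma^2I\preceq2(S_J+\sigma^2I).$$
By Cauchy–Schwarz, a positive semidefinite matrix with $h$ diagonal blocks is at most $h$ times its block-diagonal part. This gives the first claim in (4). The display also gives $\operatorname{tr}\Gamma_t\le4N\sigma^2$, so $\Pr_Z[\|Z\|_2>\rho]\le1/8$ by Markov's inequality.

If $\Pr_Z[\|A_tZ\|_K>\|Z\|_2]>1/8$ on entering Step 4, the algorithm proceeds to Step 5 at that $t$ with conditional probability at most $(7/8)^{8\lambda}\le e^{-\lambda}$. Hence, except with probability $Ne^{-\lambda}$, the final design has $\Pr_Z[\|A_tZ\|_K>\|Z\|_2]\le1/8$. Adding the two bounds of $1/8$ proves the second claim. $\Box$

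The last $m$ trajectories are independent of the design. Symmetrization and (4) let us compare their noise with the Gaussian probe, which gives the following bound.

**Lemma 4.** *Assume (3). Algorithm 1 runs in polynomial time and uses at most $2m$ trajectories. With probability at least $1-n^3e^{-\lambda}$,*
$$\|\nu-\mu_E\|_K\le\sqrt{C_1k\lambda^4Bv/m}.$$

### 4.2 Combining the Scales

At level $v=B$, the polytope $K=W$ satisfies the inclusions in (3). The estimate at each level is accurate enough to supply the rough polytope for the next.

> **Algorithm 2: Surrogate expert**
>
> 1. If $\Delta>B$, output any point of $P_F$.
> 2. Set $m:=\lfloor n/(2\lambda)\rfloor$, $v_i:=2^{-i}B$, $r_i:=\frac14\sqrt{\Delta v_i}$ and $K_0:=W$. Let $i^*$ be the first index with $v_{i^*}<\Delta$.
> 3. For $i=0,\dots,i^*$, run Algorithm 1 on $(K_i,v_i,m)$ to obtain $\nu_i$, and set
> $$K_{i+1}:=\{w\in K_i:\ V(w)-w\cdot\nu_i\le\tfrac34v_i\}.$$
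> 4. Choose rationals $r_i'\in[r_i,\frac32r_i]$. Output $\hat\mu\in P_F$ with $\|\hat\mu-\nu_i\|_{K_i}\le r_i'$ for all $i\le i^*$. If there is none, output any point of $P_F$.

*Proof of Theorem 2:* Any two points of $P_F$ differ by at most $B$ along $w\in W$. This settles the case $\Delta>B$.

Otherwise $m\ge n/(4\lambda)$, so taking $C\ge64C_1$ gives $C_1k\lambda^4B/m\le\Delta/16$. Every level used has $v_i\ge\Delta/2$, so the condition on $m$ in (3) holds. Also $2^{i^*}\le2B/\Delta\le n$. There are therefore at most $\lambda$ levels, and they use at most $2m\lambda\le n$ trajectories.

We show by induction that $P_R(v_i)\subseteq K_i\subseteq P_R(2v_i)$. This holds for $i=0$. Given the inclusions at level $i$, Lemma 4 yields $\|\nu_i-\mu_E\|_{K_i}\le r_i$. If $i<i^*$, then $r_i\le v_i/4$. So $K_{i+1}$ contains every $w\in W$ with $L(w)\le v_i/2$ and no $w$ with $L(w)>v_i$, as required. The total failure probability is at most $\lambda n^3e^{-\lambda}\le\xi$.

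Thus $\mu_E$ is feasible in Step 4, and the output satisfies
$$\|\hat\mu-\mu_E\|_{K_i}\le r_i+r_i'\le\tfrac58\sqrt{\Delta v_i}\qquad\text{for all }i\le i^*.$$
Given $w\in W$, take the largest $i\le i^*$ with $L(w)\le v_i$. Then $w\in K_i$ and $v_i\le\max\{2L(w),\Delta\}$, which proves the error bound.

Each $K_i$ is tractable, because the $\nu_i$ are rounded and one call to ALG checks all the added constraints. Linear optimization over $K_i$ then separates the constraint $\|\mu-\nu_i\|_{K_i}\le r_i'$. So the feasible set in Step 4 is tractable, and Lemma 1 applies. $\Box$

### 4.3 Combining Multiple Experts

For a fixed list of experts, we can apply Theorem 1 to each and intersect the polytopes, since (2) is preserved under intersection. Often, however, each expert is seen only once.

Let $(M_i,\pi_i)$, for $i\le n$, be independent draws from an unknown distribution over environments and experts. All environments share $k$, $\gamma$ and the bound $B$. We observe $M_i$ and one trajectory of $\pi_i$. Let $L_i(w)$ be the regret of $\pi_i$ in $M_i$, and define $P_R(\epsilon)$ using $L(w)=\mathbb EL_i(w)$. This convex set contains the true weights whenever the experts are $\epsilon$-optimal on average. A single MDP with an unknown initial distribution is a special case.

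**Theorem 3.** *Theorem 1 holds in this model, with a larger absolute constant $C$. In particular, $\tilde O(kB/(\epsilon\eta^2))$ experts with one trajectory each suffice.*

## 5 Lower Bounds

**Theorem 4.** *Let $k\ge2$, $\gamma\in(0,1)$, $B=2\gamma/(1-\gamma)$, $0<\epsilon\le B/96$, $0<\eta\le1/3$ and $W=[-1,1]^k$. There are a training MDP with value range at most $B$ and a testing MDP with the following property. Suppose an algorithm knows both MDPs and, for every expert, outputs with probability at least $9/10$ a policy $\hat\pi$ such that*
$$\ell_{P_R(\epsilon)}(\hat\pi)\le(1+\eta)\min_\pi\ell_{P_R(\epsilon)}(\pi).$$
*Then it needs $\Omega(kB/(\epsilon\eta^2))$ trajectories. If it observes only states, it needs $\Omega(kB^2/(\epsilon^2\eta^2))$ trajectories.*

*Proof.* Let $d=\lfloor k/2\rfloor$, $H=B/2$ and $p=12\epsilon/H\le1/4$.

**The environments.** The initial state is uniform over $d$ states $x$, which have zero features. Each $x$ has two absorbing states $x^+$ and $x^-$. Each of these has its own indicator feature, with weights $w_x^+$ and $w_x^-$. One further absorbing state $o$ has zero features. In the training MDP, action $+$ leads to $x^+$, action $-$ leads to $x^-$, and a default action leads to a uniformly random element of $\{x^+,x^-,o\}$. The testing MDP is the same without the default action.

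For $\theta\in\{\pm1\}^d$, the expert at $x$ plays $+$ with probability $p(1+\theta_x\eta)$, plays $-$ with probability $p(1-\theta_x\eta)$, and otherwise plays the default. Define
$$\alpha_x=\tfrac13(w_x^++w_x^-)-w_x^+,\qquad\beta_x=\tfrac13(w_x^++w_x^-)-w_x^- .$$
Equivalently, $w_x^+=-2\alpha_x-\beta_x$ and $w_x^-=-\alpha_x-2\beta_x$. Comparing the expert with the policy that always plays the default gives
$$L(w)\ge\frac{Hp}{d}\sum_x\big[(1+\theta_x\eta)\alpha_x+(1-\theta_x\eta)\beta_x\big],\tag{6}$$
with equality if all $\alpha_x,\beta_x\ge0$. A testing policy that plays $+$ at $x$ with probability $q_x$ has
$$-w\cdot\Psi'(\pi)=\frac Hd\sum_x\big[(1+q_x)\alpha_x+(2-q_x)\beta_x\big].\tag{7}$$

**A good policy reveals $\theta$.** For $q_x=(1+3\theta_x\eta)/2$, expression (7) equals $3/(2p)$ times the right side of (6). So the optimal worst-case loss is at most $3\epsilon/(2p)$.

Call $x$ *wrong* for a policy if $\theta_x(q_x-1/2)\le0$. Suppose a fraction $\omega\ge1/4$ of the states is wrong, and put
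$$c=\frac{\epsilon}{H\omega p(1-\eta)}\le\frac12 .$$
At a wrong state, take $(\alpha_x,\beta_x)=(0,c)$ if $\theta_x=1$ and $(c,0)$ otherwise. Set all other weights to zero. Then $w\in W$, and $L(w)=\epsilon$ by the equality case of (6). By (7), the loss under $w$ is at least
$$\tfrac32H\omega c=\frac{3\epsilon}{2p(1-\eta)}>(1+\eta)\frac{3\epsilon}{2p}.$$
So a successful policy has fewer than $d/4$ wrong states. Estimate $\theta_x$ by the sign of $q_x-1/2$. For every $\theta$, the expected fraction of errors is then at most $1/4+1/10$.

**Information.** We apply Assouad's argument. For uniformly random $\theta$, each sign is estimated incorrectly with probability at least $(1-\mathrm{TV})/2$. Here $\mathrm{TV}$ is the largest total variation distance between the data distributions of two experts that differ in one sign. Hence $\mathrm{TV}\ge0.3$. Pinsker's inequality gives $n\cdot\mathrm{KL}\ge0.18$, where $\mathrm{KL}$ is the divergence for one trajectory.

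Flipping one sign changes two action probabilities by $2p\eta$ each, at a state that has probability $1/d$. Bounding $\mathrm{KL}$ by $\chi^2$ gives
$$\mathrm{KL}\le\frac{2(2p\eta)^2}{d\,p(1-\eta)}\le\frac{12p\eta^2}{d}.$$
If only states are observed, the two probabilities that change are those of $x^+$ and $x^-$ given $x$. Both are at least $(1-2p)/3\ge1/6$, so $\mathrm{KL}\le48p^2\eta^2/d$. Substituting $p=24\epsilon/B$ proves both bounds. $\Box$

In these instances, always playing the default is within $2pB=48\epsilon$ of every expert in the family, under every reward. The trajectories are needed for safety in the new environment, where the default is unavailable.

## 6 Discussion

Maxmin learning with expert guidance takes $\tilde\Theta(kB/(\epsilon\eta^2))$ trajectories, and this number is attainable in polynomial time with an MDP solver. The saving over feature averaging is a factor of order $B/\epsilon$, up to logarithms. It comes from evaluating the expert's decisions rather than their random outcomes.

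Our bounds are tight in the worst case for given $k$, $B$, $\epsilon$ and $\eta$. Particular weight sets and features may need fewer trajectories, and we have not optimized the logarithmic factors. We also assume an exact solver for the true training dynamics. It remains open how much interaction with an unknown training environment is needed to retain the same rate.

## References

[1] J. Huang, F. Wu, D. Precup, Y. Cai. Learning safe policies with expert guidance. NeurIPS 2018. arXiv:1805.08313.

[2] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML 2004.

[3] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS 2007.

[4] A. M. Metelli, F. Lazzati, M. Restelli. Towards theoretical understanding of inverse reinforcement learning. arXiv:2304.12966.

[5] F. Lazzati, M. Mutti, A. M. Metelli. Offline inverse RL: new solution concepts and provably efficient algorithms. arXiv:2402.15392.

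[6] R. Poiani, G. Curti, A. M. Metelli, M. Restelli. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857.

[7] K. Kim, S. Deshmukh, N. Vlassis, J. Zhang. Inverse reinforcement learning without an optimal demonstrator: a feasible reward set approach. arXiv:2605.30903.

[8] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990.

[9] N. Rajaraman, Y. Han, L. Yang, K. Ramchandran, J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.

[10] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS 2024.

[11] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.

[12] H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698.

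[13] N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.

[14] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[15] M. Zinkevich, M. Bowling, N. Bard, M. Kan, D. Billings. Optimal unbiased estimators for evaluating agent performance. AAAI 2006.

[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[17] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.

[18] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. Journal of Computer and System Sciences, 2008.

[19] E. Hazan, Z. Karnin, R. Meka. Volumetric spanners: an efficient exploration basis for learning. arXiv:1312.6214.

[20] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS 2020.

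[21] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. arXiv:2011.00576.

[22] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[23] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[25] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

# Supplementary Material

## A Missing Proofs from Section 3

*Proof of Lemma 2:* Let $\delta_t=\gamma^t(V_w(s_t)-Q_w(s_t,a_t))$ and $g=\sum_{t\ge0}\delta_t$. Since $Q_w(s,a)$ is the value of a policy started at $s$, we have $0\le\delta_t\le B$. Let $\mathcal H_t$ be the history up to and including $s_t$. Telescoping the Bellman equation gives
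$$\mathbb E\Big[\sum_{j\ge t}\delta_j\,\Big|\,\mathcal H_t\Big]=\gamma^tV_w(s_t)-\mathbb E\Big[\sum_{j\ge t}\gamma^jw\cdot\phi(s_j)\,\Big|\,\mathcal H_t\Big]\le\gamma^tB .$$
The inequality holds because the expert's continuation after $\mathcal H_t$ is itself a policy. Taking $t=0$ gives $\mathbb Eg=L(w)$.

For $x\ge0$, let $\psi(x)=\mathbb E(g-x)_+$. If $g>x$, there is a first time at which the partial sum exceeds $x$. The overshoot at that time is at most $B$, and the rest of the sum has conditional mean at most $B$. Hence
$$\psi(x)\le2B\Pr[g>x]=-2B\psi'(x)$$
for almost every $x$, and so $\psi(x)\le Be^{-x/(2B)}$.

Finally, $0\le g-f_w\le(g-b)_++\sum_{t\ge T}\delta_t$. Each of the two terms has mean at most $Be^{-\lambda}$. $\Box$

## B Missing Proofs from Section 4

**Matrix Chernoff Bound.** We use the following case of [24, Theorem 1.1]. Take $m$ independent $d\times d$ positive semidefinite matrices, each with mean $I$ and norm at most $R$. Their average lies between $I/2$ and $2I$, except with probability at most $2de^{-m/(8R)}$.

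**Lemma 5.** *Let $X$ be a random vector in $[0,b]^d$, and let $S=\mathbb EXX^\top$. Let $\hat S$ be the average of $XX^\top$ over at least $8\lambda db/v$ independent copies. With probability at least $1-2de^{-\lambda}$,*
$$\tfrac12(S+\sigma^2I)\preceq\hat S+\sigma^2I\preceq2(S+\sigma^2I).$$

*Proof.* Apply the bound to $(S+\sigma^2I)^{-1/2}(XX^\top+\sigma^2I)(S+\sigma^2I)^{-1/2}$. This matrix has mean $I$ and norm at most $db^2/\sigma^2+1\le db/v$. $\Box$

**Gaussian Inequalities.** We use three standard facts; see [25].

(G1) An $s$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $sx$ with probability at most $e^{-x^2/2}$, for every $x\ge0$.

(G2) If $\Phi$ is convex and $\Sigma\preceq\Sigma'$, then $\mathbb E\Phi(\mathcal N(0,\Sigma))\le\mathbb E\Phi(\mathcal N(0,\Sigma'))$.

(G3) Let $(X_i,\zeta_i)$ be independent pairs with $X_i$ bounded, and let $g_i$ be standard Gaussians independent of each other and of the pairs. For convex $\Phi$,
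$$\mathbb E\Phi\Big(\sum_i\big(X_i-\mathbb E[X_i\mid\zeta_i]\big)\Big)\le\mathbb E\Phi\Big(\sqrt{2\pi}\sum_ig_iX_i\Big).$$

To verify this conditional form of (G3), let $X_i'$ be a conditionally independent copy of $X_i$ given $\zeta_i$. By Jensen's inequality, the left side is at most $\mathbb E\Phi(\sum_i(X_i-X_i'))$. The differences are independent and symmetric, so we may insert independent random signs $\varsigma_i$. Convexity then gives the bound $\mathbb E\Phi(2\sum_i\varsigma_iX_i)$. Finally, $2=\sqrt{2\pi}\,\mathbb E|g_i|$, and Jensen's inequality applies once more.

*Proof of Lemma 4:* Condition on an outcome of Steps 1–4 that satisfies (4). Write $\Gamma=\Gamma_t$, and let $F(x)=\|A_tx\|_K$, a seminorm on $\mathbb R^t$. Let $X_1,\dots,X_m$ be the vectors averaged in Step 5, and let $y_j=L(u_j)-\mathbb Ef_{u_j}$. Since $u_j\cdot\mu_E=V(u_j)-L(u_j)$ and $A_tU_t^\top=I$,
$$A_tY-\mu_E=A_ty-\frac1mA_t\sum_{i=1}^m(X_i-\mathbb EX_i).\tag{8}$$

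**Bias and rounding.** By (5) and $G_t\succeq n^{-2}I$,
$$F(x)\le n\sqrt k\,\|x\|_2.\tag{9}$$
Condition (3) gives $k\le N\le n$. So Lemma 2 yields $F(y)\le2n^2Be^{-\lambda}\le B/n$. Rounding adds at most $B/n$ to the error. Moreover $B/n\le\sqrt{Bv/m}$, since $v\ge B/n$ and $m\le n$.

**Tails of the probe.** Let $Z\sim\mathcal N(0,\Gamma)$. By (4), the median of $F(Z)$ is at most $\rho$. For each $u\in K$, the Gaussian variable $u\cdot A_tZ$ exceeds $\rho$ in absolute value with probability at most $1/4$, so its standard deviation is at most $\rho$. Thus $F(\Gamma^{1/2}\,\cdot)$ is $\rho$-Lipschitz. By (G1),
$$\Pr[F(Z)>(1+x)\rho]\le e^{-x^2/2}\quad(x\ge0),\qquad \mathbb EF(Z)\le3\rho.\tag{10}$$

**Comparison with the probe.** Put $\kappa=\rho\sqrt{8\pi\lambda m}$, and define the convex function
$$\Phi(x)=\big(F(x)/\kappa-1-\sqrt{2\lambda}\big)_+ .$$
Given the $X_i$, the vector $\sqrt{2\pi}\sum_ig_iX_i$ is Gaussian with covariance $2\pi m\hat S$, where $\hat S=\frac1m\sum_iX_iX_i^\top$. By (3), $m\ge8\lambda Nb/v$. So Lemma 5 and (4) give $\hat S\preceq4\lambda\Gamma$, except with probability $2Ne^{-\lambda}$.

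When $\hat S\preceq4\lambda\Gamma$, facts (G2) and (10) bound the conditional mean of $\Phi$ by
$$\mathbb E\big(F(Z)/\rho-1-\sqrt{2\lambda}\big)_+\le\int_{\sqrt{2\lambda}}^\infty e^{-x^2/2}\,dx\le e^{-\lambda}.$$
In every case $\hat S\preceq Nb^2I\preceq m\Gamma$, because $\Gamma\succeq\sigma^2I$. So the conditional mean is always at most $\sqrt{2\pi}\,m\cdot3\rho/\kappa\le\sqrt m$. Applying (G3) with constant $\zeta_i$ gives
$$\mathbb E\Phi\Big(\sum_i(X_i-\mathbb EX_i)\Big)\le(1+2N\sqrt m)e^{-\lambda}.$$
By Markov's inequality, $\Phi\le1$ except with at most this probability. Since $\rho^2=128k\lambda^2Bv$, we then have
$$\frac1mF\Big(\sum_i(X_i-\mathbb EX_i)\Big)\le\frac{(2+\sqrt{2\lambda})\kappa}{m}=O\Big(\lambda^2\sqrt{kBv/m}\Big).$$
The implied constant does not depend on $C_1$. With (8), this proves the error bound for large enough $C_1$. The total failure probability is at most $(3\lambda N+1+2N\sqrt m)e^{-\lambda}\le n^3e^{-\lambda}$.

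**Running time.** The algorithm performs $O(\lambda N)$ linear optimizations over $K$ and makes $O(mNT)$ further calls to ALG. The added design points are vertices of $K$, so their bit complexity does not grow with $t$.

To work in finite precision, run the test in Step 4 on a rational $Z'$ with $\|Z'-Z\|_2\le\sigma/(n\sqrt k)$. The determinant argument is unchanged. By (9), a test that adds no point now implies $F(Z)\le\|Z\|_2+2\sigma$. So (4) holds with $\rho+2\sigma$ in place of $\rho$, which affects only the constants. $\Box$

*Proof of Theorem 3:* Compute each $f_w(\tau)$ in the environment that produced $\tau$. Lemma 2 holds conditionally on the environment and the expert, and hence also on average. Steps 1–4 of Algorithm 1 and Lemma 3 therefore apply unchanged.

Index the $m$ pairs used in Step 5 by $1,\dots,m$. Let $\bar V$, $\bar\mu$ and $\bar L$ be the averages of their optimal values, expert feature expectations and regrets, so that $\bar L(w)=\bar V(w)-w\cdot\bar\mu$. Use $\bar V$ in place of $V$ in Step 5. Then (8) holds with $\bar\mu$ in place of $\mu_E$ and with expectations conditioned on $\zeta_i=(M_i,\pi_i)$. The bias obeys the same bound, and (G3) covers this conditioning. So the proof of Lemma 4 gives
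$$\|\nu-\bar\mu\|_K=O\Big(\lambda^2\sqrt{kBv/m}\Big).$$

It remains to compare $\bar L$ with $L$. Each $L_i$ is sublinear and satisfies $L_i(\pm e_j)\le B$. Hence each $L_i$, and also $L$, is $B$-Lipschitz in the $\ell_1$ norm. The set $K$ is independent of these $m$ pairs, and it contains an $\ell_1$-net of radius $1/n$ with at most $(2kn)^k\le e^{k\lambda}$ points. At each net point, $L_i$ lies in $[0,B]$ and has variance at most $2Bv$. Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-\lambda}$,
$$\max_{w\in K}|\bar L(w)-L(w)|=O\Big(\sqrt{k\lambda Bv/m}+k\lambda B/m+B/n\Big)=O\Big(\sqrt{k\lambda Bv/m}\Big).$$

After enlarging $C$, level $i$ of Algorithm 2 therefore yields a convex function $\hat L_i(w)=\bar V(w)-w\cdot\nu_i$ with $|\hat L_i-L|\le r_i$ on $K_i$. Here $\bar V$ is the average computed at that level. Define $K_{i+1}=\{w\in K_i:\hat L_i(w)\le\frac34v_i\}$. These polytopes are tractable, since $m$ calls to ALG separate each new constraint. The induction in the proof of Theorem 2 goes through, with total failure probability at most $\lambda(n^3+2)e^{-\lambda}\le\xi$.

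Let $i$ be the largest index with $v_i\ge\epsilon$. Then $i<i^*$ and $v_i<2\epsilon$, so $r_i\le\eta\epsilon/2$. Output
$$\hat P=\{w\in K_i:\ \hat L_i(w)\le(1+\eta/2)\epsilon\}.$$
It satisfies $P_R(\epsilon)\subseteq\hat P\subseteq P_R((1+\eta)\epsilon)$, and (1) gives (2). The claims about $\hat\pi$ follow as in Theorem 1. $\Box$
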